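# Unsupervised Speech Recognition from One Utterance of an Arbitrary Language: A Tight Error Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Existing guarantees for unsupervised speech recognition place algebraic conditions on the language. We prove a classification error bound that holds for every language model and uses no speech other than the utterance to be recognized. Suppose that the emission distributions are positive and linearly independent. Sequence-level cross-entropy training with a volume penalty then attains, up to relabeling, the error $(1+O(\omega))E_*+o(1)$ for small $\omega$. Here $E_*$ is the Bayes error, and $\omega$ is the uncertainty of the Bayes recognizer on the easiest occurrences of each label. No method improves the order $\omega E_*$ of the excess, and linear independence is necessary. With unlimited speech, the excess is exactly zero once $\omega$ is below an explicit threshold and the label frequencies are separated. We also show that Goppa's universal decoder works, up to relabeling, for every code.

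## 1. Introduction & Related Work

A speech recognizer can be trained from untranscribed speech and unrelated text [2]. The central theoretical question is how much accuracy is lost without the transcriptions.

The analyses in [4, 5] assume that the text is a deterministic function of the speech. Yang, Barkoczi, Schlüter and Ney [1] treat a statistical acoustic model. They bound the excess over the Bayes error by the distance between the true and modeled speech distributions. This leads them to a sequence-level cross-entropy criterion, of the kind used in decipherment [3]. Their bound requires the matrix of position-dependent label probabilities to have full column rank. For every stationary language, however, that matrix has rank one. Their argument for the necessity of the condition uses languages with independent positions, in which context is of no help.

We show that a different property suffices: a supervised recognizer should be nearly certain about *some* occurrences of each label. Its overall error may be large. The language may be nonstationary and may have dependencies of any range. In this work, we:

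- bound the excess error for every language, with training on a single utterance (Theorem 1);
- show that the unmodified criterion of [1] identifies the acoustic model exactly under an explicit confidence threshold (Theorem 2);
- show that its maximum approximation decodes every code that can be decoded when the channel is known (Theorem 3);
- prove that the bound of Theorem 1 is tight and that its acoustic condition is necessary (Theorem 4).

Several ingredients come from earlier work. Recovering a posterior from the prediction of a held-out symbol is the idea of universal denoising [6]; see also [9]. For unknown channels, [7] gives minimax guarantees relative to sliding-window rules, and [8] compares mixture and plug-in rules. Nearly certain examples are known as anchors [10]. Determinant criteria have been used for hidden Markov models [11] and, together with cross-entropy, for independent samples with label noise [12]. Lemma 2 is a sequential form of an argument of Barron and Cover [13]. The new point is the comparison with the unrestricted Bayes rule, uniformly over all languages and with a matching converse. In this setting no context need ever occur twice.

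Universal decoding [14, 15, 16] also deals with unknown channels; see [17] for recent work. To our knowledge, its guarantees for general memoryless channels concern random or specially selected codes. A language cannot be selected in this way.

## 2. Classification Error Mismatch up to Relabeling

Let $\mathcal C$ be a set of $K\ge2$ labels and $\mathcal X$ a finite set of speech units. We write $\mathbf c=c_1^N$ for the sentence and $\mathbf x=x_1^N$ for the observed frames. Distributions are row vectors, and $e_c$ is the point mass at $c$. The symbol $\|\cdot\|$ denotes the $\ell_1$ norm of a vector and the largest row $\ell_1$ norm of a matrix. It is submultiplicative.

For the true distribution $pr(\mathbf c,\mathbf x)$, define
$$
p_n(c)=pr(c_n=c\mid\mathbf x),\qquad \rho_n=1-\max_c p_n(c),\qquad \rho=\frac1N\sum_n\rho_n .
$$
The Bayes error for the averaged Hamming distance is $E_*=\mathbb E\rho$.

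If a language is invariant under a permutation of the labels, their names cannot be learned without supervision. For a possibly randomized decision rule $\hat{\mathbf c}(\mathbf x)$, we therefore minimize the mismatch of [1] over permutations $\sigma$ of $\mathcal C$:
$$
\overline\Delta=\mathbb E\,\min_\sigma\frac1N\sum_n\Big[\max_c p_n(c)-p_n(\sigma\hat c_n)\Big].
$$
The error after relabeling is $E_*+\overline\Delta$. Section 4.3 removes the relabeling when the label frequencies are distinct.

## 3. Unsupervised Speech Recognition for Arbitrary Languages

### 3.1. Problem Statement

We keep the structure constraint of [1]:
$$
pr(\mathbf c,\mathbf x)=pr(\mathbf c)\prod_n P(x_n|c_n).
$$
The *channel* $P$ is an unknown $K\times|\mathcal X|$ stochastic matrix with rows $P_c$. The prior $pr(\mathbf c)$ is an arbitrary distribution on $\mathcal C^N$. We observe one sequence $\mathbf x$. A corpus is the special case in which the prior is a product over sentences.

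We are given a language model $p_{\rm LM}$ with error $\tau=D_{\rm KL}(pr(\mathbf c)\|p_{\rm LM}(\mathbf c))$. The setting of [1] is $\tau=0$. Each channel $Q$ defines the model
$$
q_Q(\mathbf c,\mathbf x)=p_{\rm LM}(\mathbf c)\prod_n Q(x_n|c_n).
$$

### 3.2. Sufficient Conditions for Unsupervised Training

The first condition is *acoustic*. For some $\gamma>0$,
$$
P(x|c)\ge\gamma\quad\text{for all }x,c,\qquad \|wP\|\ge\gamma\|w\|\quad\text{for all }w\in\mathbb R^K. \tag{1}
$$
Every positive channel with linearly independent rows satisfies (1) for some $\gamma$.

The second condition concerns *confidence*. For $\kappa\in(0,1]$, let $\omega_\kappa(\mathbf x)$ be the smallest $\omega\ge0$ such that
$$
\#\{n: p_n(c)\ge1-\omega\}\ge\kappa N\qquad\text{for every label }c.
$$
We want $\omega_\kappa$ to be small for some $\kappa$, which may itself be small. The learner knows neither $\gamma$, $\kappa$ and $\omega_\kappa$ nor the confident positions.

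### 3.3. Sequence-Level Training Criterion and Error Bound

Let $\mathcal Q_N$ be the set of channels whose entries are positive multiples of $1/N$. Let $V(Q)=\det(QQ^\top)\in[0,1]$. Given $\lambda>0$, training selects
$$
\hat Q\in\arg\min_{Q\in\mathcal Q_N}\Big\{-\log\sum_{\mathbf c}p_{\rm LM}(\mathbf c)\prod_nQ(x_n|c_n)+\lambda V(Q)\Big\}. \tag{2}
$$

Each decision ignores a few frames. Fix an integer $1\le m\le N$. Put the positions in a uniformly random order, and cut this order into consecutive blocks of fixed sizes between $m$ and $2m$. Let $\mathbf y_n$ consist of all frames except $x_n$ and those that follow it in its block. The decision rule is
$$
\hat c_n\in\arg\max_c\ q_{\hat Q}(c_n=c\mid\mathbf y_n,x_n). \tag{3}
$$
To measure the effect of the ignored frames, put
$$
\tilde p_n(c)=pr(c_n=c\mid \mathbf y_n,x_n),\qquad \mu=\mathbb E\,\frac1N\sum_n\|p_n-\tilde p_n\|.
$$
In this subsection, $C$ denotes constants that depend only on $\gamma$, $K$ and $|\mathcal X|$.

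**Theorem 1.** *There are $C,\omega_0>0$, depending only on $\gamma,K,|\mathcal X|$, with the following property. For every $N\ge1/\gamma$, every prior, every channel satisfying (1) and every $\kappa\in(0,1]$, the rule (2)–(3) satisfies*
$$
\overline\Delta\le C\Big(\mathbb E[\omega_\kappa\rho]+\Pr(\omega_\kappa>\omega_0)+\frac\varepsilon\kappa\Big),\qquad
\varepsilon=\mu+\sqrt{\frac\lambda m}+\frac{\tau+\log N}{\lambda}.
$$
*For $m=\lceil N^{3/10}\rceil$ and $\lambda=N^{1/10}$, every prior has $\varepsilon\le C(\tau+\log N)N^{-1/10}$.*

In particular, if $\omega_\kappa\le\omega\le\omega_0$ with probability at least $1-\alpha$, the error after relabeling is at most
$$
(1+C\omega)E_*+C(\alpha+\varepsilon/\kappa). \tag{4}
$$

The proof uses three lemmas. The first shows that losing $o(\sqrt N)$ random frames is harmless for every language.

**Lemma 1.** *Assume $P(x|c)\ge\gamma$ for all $x,c$. Let $M$ be a uniform $k$-subset of a fixed set of $N'$ positions, independent of the data. Obtain $\mathbf x'$ by overwriting the frames in $M$ with a fixed unit $x_0$. The total variation distance between the laws of $(\mathbf c,\mathbf x)$ and $(\mathbf c,\mathbf x')$ is at most $k/\sqrt{\gamma N'}$. Consequently, $\mu\le C\sqrt m/N^{1/4}$.*

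**Proof of Lemma 1.** Fix $\mathbf c$. The density of the law of $\mathbf x'$ with respect to that of $\mathbf x$ is
$$
\mathbb E_M\prod_{i\in M}\frac{\mathbf 1[x_i=x_0]}{P(x_0|c_i)}.
$$
Let $M'$ be an independent copy of $M$. The second moment of the density is at most
$$
\mathbb E\,\gamma^{-|M\cap M'|}\le\mathbb E\sum_{S\subseteq M}\gamma^{-|S|}\mathbf 1[S\subseteq M']\le\Big(1+\frac{k}{\gamma N'}\Big)^k\le e^{z},\qquad z=\frac{k^2}{\gamma N'}.
$$
The distance is therefore at most $\min\{1,\frac12\sqrt{e^z-1}\}\le\sqrt z$.

Now fix $n$ and condition on its rank in the order. The later positions of its block form a uniform $k$-subset $M$ of the other $N-1$ positions, with $k<2m$. Among functions of $(M,\mathbf y_n,x_n)$, the vector $\tilde p_n$ predicts $e_{c_n}$ with the least squared error. One such function is $p_n$ evaluated at $\mathbf x'$. Squared errors lie in $[0,2]$, so
$$
\mathbb E\|p_n-\tilde p_n\|_2^2=\mathbb E\|e_{c_n}-\tilde p_n\|_2^2-\mathbb E\|e_{c_n}-p_n\|_2^2\le\frac{4m}{\sqrt{\gamma(N-1)}}.
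$$
Cauchy–Schwarz gives the bound on $\mu$. ∎

Define
$$
u_n(c)=pr(c_n=c\mid\mathbf y_n),\qquad u_n^Q(c)=q_Q(c_n=c\mid\mathbf y_n).
$$
The law of $x_n$ given $\mathbf y_n$ is $v_n=u_nP$ under $pr$, and $v_n^Q=u_n^QQ$ under $q_Q$. We also use the squared Hellinger distance
$$
h(v,v')=1-\sum_x\sqrt{v(x)v'(x)}\ \ge\ \|v-v'\|^2/8.
$$

**Lemma 2.** *For any choice $\hat Q=\hat Q(\mathbf x)\in\mathcal Q_N$,*
$$
\mathbb E\,\frac1N\sum_n\|v_n-v_n^{\hat Q}\|^2\le\frac4m\Big(\mathbb E\log\frac{pr(\mathbf x)}{q_{\hat Q}(\mathbf x)}+2\log|\mathcal Q_N|\Big).
$$

**Proof of Lemma 2.** Fix the order and a block $B$, and put
$$
Z_Q=\sqrt{q_Q(\mathbf x)/pr(\mathbf x)}\;\exp\sum_{n\in B}h(v_n,v_n^Q).
$$
Reveal first the frames outside $B$ and then those of $B$ in order. The first stage contributes a factor of mean at most one. The frame $x_n$ contributes $\sqrt{v_n^Q(x_n)/v_n(x_n)}\,e^{h}$, where $h=h(v_n,v_n^Q)$ is already determined. Its conditional mean is $(1-h)e^h\le1$.

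Thus $\mathbb EZ_Q\le1$ for each fixed $Q$, and
$$
\mathbb E\log Z_{\hat Q}\le\log\sum_Q\mathbb EZ_Q\le\log|\mathcal Q_N|.
$$
Rearrange and sum over the at most $N/m$ blocks. ∎

**Lemma 3.** *Let $P$ satisfy (1), let $Q$ be a channel, and let $W$ be a $K\times K$ stochastic matrix. If $\|P-WQ\|\le\eta$ and $V(Q)\le V(P)+\eta$, then $\|P-Q\|\le C\eta$ after a permutation of the rows of $Q$.*

**Proof of Lemma 3.** The polynomial $V$ is Lipschitz on the set of channels, so
$$
V(P)-C\eta\le V(WQ)=\det(W)^2V(Q)\le\det(W)^2\,(V(P)+\eta).
$$
By (1), $V(P)\ge1/C$. Hence $\det(W)^2\ge1-C\eta$.

All rows of $W$ have Euclidean norm at most one. For every row $a$, Hadamard's inequality therefore gives
$$
\det(W)^2\le\sum_bW_{ab}^2\le\max_bW_{ab}.
$$
So some row $Q_{b(a)}$ lies within $C\eta$ of $P_a$. Distinct rows of $P$ are at least $2\gamma$ apart, so $a\mapsto b(a)$ is injective if $C\eta<\gamma$. Otherwise the claim holds after enlarging $C$. ∎

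**Proof of Theorem 1.** We may assume $\varepsilon<1$. Then $\tau+\log N\le\lambda\le m\le N$. Write $\hat u_n=u_n^{\hat Q}$ and
$$
\xi_n=\|u_nP-\hat u_n\hat Q\|+\|p_n-\tilde p_n\|,\qquad
\xi=\big(V(\hat Q)-V(P)\big)_++\frac1N\sum_n\xi_n .
$$

*Step 1: $\mathbb E\xi\le C\varepsilon$.* Round the entries of $P$ up or down to obtain $P'\in\mathcal Q_N$. The entries of $P'$ are at least $\gamma/2$, so $D_{\rm KL}(P_c\|P'_c)\le C/N^2$. The chain rule and data processing give
$$
\mathbb E\log\frac{pr(\mathbf x)}{q_{P'}(\mathbf x)}\le\tau+\frac CN .
$$
Since $\hat Q$ minimizes (2),
$$
\lambda\big(V(\hat Q)-V(P')\big)\le\log\frac{q_{\hat Q}(\mathbf x)}{q_{P'}(\mathbf x)}\le\log\frac{\sum_Qq_Q(\mathbf x)}{q_{P'}(\mathbf x)}. \tag{5}
$$
The last expression is nonnegative. By Jensen's inequality, its mean is at most $\log|\mathcal Q_N|+\tau+C/N$. Moreover, $\log|\mathcal Q_N|\le C\log N$ and $|V(P')-V(P)|\le C/N$. It follows that $\mathbb E(V(\hat Q)-V(P))_+\le C\varepsilon$.

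The left side of (5) is at least $-\lambda$, so $\mathbb E\log(pr/q_{\hat Q})\le C\lambda$. By Lemma 2, the first term of $\xi_n$ has expected average at most $C\sqrt{\lambda/m}$. The second term has expected average $\mu$.

*Step 2: the channel is recovered.* Bayes' rule gives
$$
\tilde p_n(c)=\frac{u_n(c)P(x_n|c)}{v_n(x_n)}\ge\gamma\,u_n(c). \tag{6}
$$
Let $I_a=\{n:p_n(a)\ge1-\omega_\kappa\}$, so that $|I_a|\ge\kappa N$. For $n\in I_a$, summing (6) over $c\ne a$ gives $1-u_n(a)\le(\omega_\kappa+\xi_n)/\gamma$. Therefore
$$
\|P_a-\hat u_n\hat Q\|\le C(\omega_\kappa+\xi_n).
$$
Let row $a$ of $W$ be the average of $\hat u_n$ over $I_a$. Then $\|P-W\hat Q\|\le C(\omega_\kappa+\xi/\kappa)$, and Lemma 3 supplies a permutation. Use it to rename the rows of $\hat Q$, the entries of $\hat u_n$ and the decisions. This leaves $\hat u_n\hat Q$ unchanged and gives
$$
\delta:=\|P-\hat Q\|\le C(\omega_\kappa+\xi/\kappa). \tag{7}
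$$

*Step 3: the posteriors are recovered.* For an arbitrary language, nearby channels can have very different posteriors. We therefore use the agreement of the predictions once more. By (1),
$$
\gamma\|\hat u_n-u_n\|\le\|\hat u_nP-u_nP\|\le\delta+\xi_n .
$$
The decision $\hat c_n$ maximizes $g_n(c)=\hat u_n(c)\hat Q(x_n|c)/v_n(x_n)$. Since $v_n(x_n)\ge\gamma$, comparison with (6) yields a constant $C_1$ such that
$$
\Delta_n:=\max_cp_n(c)-p_n(\hat c_n)\le\|g_n-p_n\|\le C_1(\delta+\xi_n).
$$

*Step 4: the channel error matters only at ambiguous positions.* Suppose $C_1\delta\le1/4$.

- If $\rho_n\ge1/4$, then $\Delta_n\le4C_1\delta\rho_n+C_1\xi_n$.
- If $\rho_n<1/4$ and $\Delta_n>0$, then $\Delta_n\ge1-2\rho_n>1/2$. This forces $C_1\xi_n>1/4$, so $\Delta_n\le4C_1\xi_n$.

Together with (7), these bounds give
$$
\frac1N\sum_n\Delta_n\le4C_1(\delta\rho+\xi)\le C(\omega_\kappa\rho+\xi/\kappa).
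$$
If instead $C_1\delta>1/4$, then (7) implies $\omega_\kappa>\omega_0$ or $\xi/\kappa>\omega_0$, for a suitable constant $\omega_0>0$. This event has probability at most $\Pr(\omega_\kappa>\omega_0)+C\varepsilon/\kappa$. Taking expectations proves the first claim. The second follows from Lemma 1. ∎

A small Bayes error supplies confident positions automatically.

**Corollary 1.** *In Theorem 1, suppose that with probability at least $1-\alpha$ every label occurs at least $4\kappa N$ times in $\mathbf c$. Then*
$$
\overline\Delta\le C\big(\mathbb E[\rho^2]/\kappa^2+\alpha+\varepsilon/\kappa\big).
$$

**Proof of Corollary 1.** Outside an event of probability $2\alpha$, the frequency assumption has posterior probability at least $1/2$. Then $\sum_np_n(c)\ge2\kappa N$ for all $c$.

We claim that this implies $\omega_\kappa\le z:=\rho/\kappa$. The claim is clear if $z=0$ or $z\ge1$. Otherwise, consider a position with $p_n(c)<1-z$. If $c$ maximizes $p_n$, then $\rho_n>z$. If it does not, then $p_n(c)\le\rho_n$. In both cases $p_n(c)\le\rho_n/z$. Such positions contribute at most $\kappa N$ to $\sum_np_n(c)$, so there are at least $\kappa N$ others.

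Now apply Theorem 1, and Markov's inequality to $\rho^2$. ∎

We always have $\mathbb E[\rho^2]\le E_*$. Thus, for any known language in which all labels are frequent, **a vanishing supervised error implies a vanishing unsupervised error**, up to relabeling. For $S$ independent sentences of equal length, $\mathbb E[\rho^2]\le E_*^2+1/S$, so the limiting mismatch is of second order in the Bayes error.

The remainder also improves for independent sentences of fixed lengths at most $\ell$. In that case $\tilde p_n=p_n$ unless an ignored frame lies in the sentence of $n$, so $\mu\le4m\ell/N$. Put $\eta=((\tau+\log N)/N)^{1/4}$ and assume $\eta\le1$. The choices $m=\lceil\eta N\rceil$ and $\lambda=\eta^3N$ give $\varepsilon\le C\ell\eta$. A small language model error *per token* is therefore tolerated.

### 3.4. The Exact-Match Case

Let $\tau=0$, and suppose that unlimited utterances of length $N$ are available. The global minimizers of the unpenalized criterion of [1] are then the channels with $q_Q(\mathbf x)\equiv pr(\mathbf x)$. One confident occurrence per label now suffices, and the dependence on $\omega$ disappears.

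**Theorem 2.** *Let $P$ have linearly independent rows and entries at least $\gamma$. Suppose that for each label $a$, some position $n$ and some sequence $\mathbf x$ give $p_n(a)\ge1-\omega$, where $\omega\le\gamma^2/8$. Then at most $K!$ channels satisfy $q_Q(\mathbf x)\equiv pr(\mathbf x)$, and each lies within $6\omega/\gamma$ of a row permutation of $P$.*

*If the frequencies $\pi_c=\frac1N\sum_npr(c_n=c)$ also differ pairwise by more than $3\omega/\gamma$, the only solution is $Q=P$. The model-based decision rule is then the Bayes rule.*

**Proof of Theorem 2.** Put $\beta=3\omega/\gamma$. Since $\gamma\le1/2$, we have $\beta\le3/16$ and $(1+\beta)^2\le1+\gamma$. Write the prior as a row vector $L$. Let $\mathcal G$ be the group of invertible real $K\times K$ matrices $A$ with row sums one and $LA^{\otimes N}=L$. Let
$$
\mathcal H=\{A\in\mathcal G:\|A\|\le1+\beta\}.
$$

*Step 1: every solution satisfies $P=AQ$ for a unique $A$, and $A\in\mathcal H$.* Let row $a$ of $W$ be the posterior of $c_n$ given all frames except $x_n$, for the pair $(n,\mathbf x)$ attached to $a$. As in (6), $\|W-I\|\le2\omega/\gamma\le1/8$. Hence $\|W^{-1}\|\le1+\beta$.

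The conditional laws of $x_n$ agree under $pr$ and $q_Q$, so $WP=W'Q$ for a stochastic matrix $W'$. Take $A=W^{-1}W'$. It has row sums one and norm at most $1+\beta$. Since $P$ has rank $K$, so do $A$ and $Q$, which gives uniqueness. Finally, $(LA^{\otimes N}-L)Q^{\otimes N}=0$ implies $A\in\mathcal G$.

*Step 2: $\mathcal H$ is a group.* Let $A\in\mathcal G$ have $\|A\|\le1+\gamma$. Each row of $A$ has positive mass at least one and negative mass at most $\gamma/2$. Thus $AP$ is a channel, and it is a solution. Step 1 gives $A^{-1}\in\mathcal H$. The same argument applied to $A^{-1}$ gives $A\in\mathcal H$. Since $(1+\beta)^2\le1+\gamma$, the set $\mathcal H$ is closed under inverses and products.

*Step 3: each $A\in\mathcal H$ is within $2\beta$ of a permutation matrix $\Pi_A$.* Let $z$ be the largest entry in column $a$ of $A$. Let $\nu\le\beta/2$ be the negative mass of row $a$ of $A^{-1}$. All entries of $A$ are at least $-\beta/2$, so
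$$
1=(A^{-1}A)_{aa}\le(1+\nu)z+\nu\beta/2 .
$$
Hence $z\ge1-\beta/2$. Two such entries cannot share a row, because $2-\beta>1+\beta$. Their locations define $\Pi_A$. The row containing $z$ differs from that of $\Pi_A$ by at most $|1-z|+(1+\beta-z)\le2\beta$.

*Step 4: $A\mapsto\Pi_A$ is injective.* We have
$$
\|\Pi_{AA'}-\Pi_A\Pi_{A'}\|\le2\beta(3+\beta)<2.
$$
Distinct permutation matrices are at distance $2$, so the map is a homomorphism. Its kernel is trivial by the classical argument that matrix groups have no small subgroups. Indeed, if $\Pi_A=I$, then all powers of $A$ lie within $2\beta$ of $I$. The average $S_k=\frac1k\sum_{j=0}^{k-1}A^j$ therefore has $\|S_k^{-1}\|\le1/(1-2\beta)$, and
$$
A-I=\tfrac1k(A^k-I)S_k^{-1}\longrightarrow0 .
$$
Since each solution is $A^{-1}P$ with $A^{-1}\in\mathcal H$, the first claim follows.

Taking marginals in $LA^{\otimes N}=L$ gives $\pi A=\pi$, so $\|\pi\Pi_A-\pi\|\le2\beta$. A nontrivial permutation moves at least two labels. If the frequencies differ by more than $\beta$, it follows that $\Pi_A=I$ and hence $A=I$. ∎

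### 3.5. The Maximum Approximation

Suppose the prior is uniform on a known set $\mathcal B\subseteq\mathcal C^N$, that is, on a code. Replacing the sum in the criterion of [1] by a maximum gives
$$
(\hat{\mathbf c},\hat Q)\in\arg\max_{\mathbf c'\in\mathcal B,\ Q}\ \prod_nQ(x_n|c'_n), \tag{8}
$$
where $Q$ ranges over all channels. This is Goppa's decoder [14], which maximizes the empirical mutual information between $\mathbf c'$ and $\mathbf x$. It needs no penalty, no masking and no rank condition.

**Theorem 3.** *Fix a positive channel $P$ with distinct rows. For any code $\mathcal B$, let $E_{\rm sent}$ be the least sentence error probability when $P$ is known. With probability at least $1-E_{\rm sent}-o(1)$, some map $\phi:\mathcal C\to\mathcal C$ satisfies $\phi(\hat c_n)=c_n$ at all but $o(N)$ positions. Both remainders are uniform in $\mathcal B$.*

If every label fills at least a fixed fraction of $\mathbf c$, then $\phi$ is a permutation for large $N$.

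**Proof of Theorem 3.** We may take $\hat Q$ in the set $\mathcal T$ of channels whose rows are empirical distributions of at most $N$ frames. Put
$$
T=\log(N^3|\mathcal T|)=O(\log N),\qquad k=\lceil N^{1/3}\rceil,\qquad r=k^{2/3}.
$$
Let $M$ be an independent uniform $k$-subset of $[N]$. For $J\subseteq[N]$ and a pair $(\mathbf c',Q)\in\mathcal B\times\mathcal T$, define
$$
\Lambda_J=\sum_{n\in J}\log\frac{Q(x_n|c'_n)}{P(x_n|c_n)},\qquad H_J=\sum_{n\in J}h(Q_{c'_n},P_{c_n}).
$$
Since the prior is uniform,
$$
\sum_{(\mathbf c',Q)}e^{\Lambda_J}=\frac1{pr(\mathbf c\mid\mathbf x_J)}\sum_{Q\in\mathcal T}\frac{q_Q(\mathbf x_J)}{pr(\mathbf x_J)} . \tag{9}
$$

By Lemma 1, some decoder that sees only $(M,\mathbf x_{M^c})$ is correct with probability at least $1-E_{\rm sent}-o(1)$. The probability that it is correct while $pr(\mathbf c\mid\mathbf x_{M^c})<1/N$ is at most $1/N$. The ratio $pr(\mathbf c\mid\mathbf x_{M^c})/pr(\mathbf c\mid\mathbf x)$ has mean one, and the last sum in (9) has mean $|\mathcal T|$. By Markov's inequality, with probability at least $1-E_{\rm sent}-o(1)$, the quantity (9) is at most $e^T$ for both $J=[N]$ and $J=M^c$. We work on this event and discard further events of probability $o(1)$.

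The maximizer in (8) has $0\le\Lambda_{[N]}\le T$. The $N$ summands have bounded mean square, because $P$ is positive, $\hat Q$ is the empirical channel, and $z\log^2z\le1$ on $(0,1]$. The maximizer is independent of $M$. Chebyshev's inequality over $M$ therefore gives $|\Lambda_M-\frac kN\Lambda_{[N]}|\le r/2$, except with probability $O(k/r^2)$. Hence $|\Lambda_M|\le r$ and $\Lambda_{M^c}\ge-r$ for large $N$.

By (9), at most $e^{T+r}$ pairs have $\Lambda_{M^c}\ge-r$. This list is determined by $(\mathbf c,M,\mathbf x_{M^c})$. Conditionally on these variables alone, every listed pair satisfies $\mathbb Ee^{\Lambda_M/2}\le e^{-H_M}$. So the probability that the list is this short and contains a pair with $\Lambda_M\ge-r$ and $H_M>2r$ is at most
$$
e^{T+r}\,e^{r/2-2r}=o(1).
$$
The maximizer therefore has $H_M\le2r$. A second use of Chebyshev's inequality gives $H_{[N]}/N\le3r/k=o(1)$.

Let $\phi(a)$ index the row of $P$ nearest to $\hat Q_a$. Each position with $\phi(\hat c_n)\ne c_n$ contributes at least a fixed positive amount to $H_{[N]}$. There are thus $o(N)$ such positions. ∎

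## 4. Discussions

We now show that the conditions of Section 3.2 cannot be dropped. The lower bounds hold for all decision rules, even when the language is known exactly.

### 4.1. Necessity of Confidence and of the Acoustic Rank

**Theorem 4.** *Let $P$ be any positive channel whose rows are not all equal. There are $C,t_0>0$, depending only on $P$, with the following property. For $0<t\le t_0$ and $t\le s\le1/2$, there are a positive channel $Q$ with $\|Q-P\|\le Ct$ and a prior for each $N$ such that, as $N\to\infty$:*

1. *Under both channels, with probability tending to one, $\rho\le Cs$, $\omega_{1/(4K)}\le Ct$, and every label occurs at least $N/(4K)$ times.*
2. *Every decision rule has $\overline\Delta\ge st/C-o(1)$ under one of the two channels.*

*If the rows of $P$ are linearly dependent, the priors can be chosen so that the lower bound is $s/C-o(1)$.*

Thus the order $\omega E_*$ in (4) is optimal near every channel satisfying (1). Taking $s=t$ shows that the square in Corollary 1 is optimal. For dependent rows, a constant multiple of the Bayes error is lost however small $\omega>0$ is.

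**Proof of Theorem 4.** Fix labels $a\ne b$. Let $W$ be the stochastic matrix that replaces any label by $a$ with probability $t$ and otherwise keeps it. Put
$$
Q_c=\frac{P_c-tP_a}{1-t}.
$$
For small $t$, this is a positive channel with $WQ=P$ and $\|Q-P\|\le Ct$.

Call $\lfloor sN\rfloor$ positions *hard*, and split the others evenly into groups $I_c$, $c\in\mathcal C$. On $I_c$, let $w_n=w_n'=e_c$. On the hard positions, let $w_n=w$ and $w'_n=w'$, for distributions with $wP=w'P$ that are chosen below. The prior is
$$
pr(\mathbf c)=\frac12\prod_nw_n(c_n)+\frac12\prod_n(w'_nW)(c_n).
$$
The first component under $P$ and the second under $Q$ produce the same speech distribution $R=\prod_n(w_nP)$.

Some label $c$ has $P_c\ne P_a$. Under either fixed channel, the two components have different frame distributions throughout its group $I_c$. The posterior probability of the true component therefore tends to one in probability. Given the component, positions are independent, and on each group $I_c$ the label $c$ has prior and posterior probability at least $1-Ct$. This proves the first claim.

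For the lower bound, add the mismatches under $P$ and $Q$ and keep only the two components that produce $R$. Up to $o(1)$, the result is half the $R$-expectation of the sum of two conditional mismatches. These are computed from the posteriors
$$
p_n(c)=\frac{w_n(c)P(x_n|c)}{(w_nP)(x_n)},\qquad p'_n(c)=\frac{(w'_nW)(c)\,Q(x_n|c)}{(w_nP)(x_n)} .
$$
Let $\sigma$ and $\sigma'$ be their minimizing permutations.

If $\sigma\ne\sigma'$, choose $c$ with $\sigma^{-1}c\ne\sigma'^{-1}c$. At every position of $I_c$, one of the two relabeled decisions differs from $c$ and costs at least $1/2$. The sum is then at least $1/(8K)$, which suffices. If $\sigma=\sigma'$, the same decision is scored against both posteriors. It remains to choose $w$ and $w'$ so that this is costly.

In general, fix a unit $x_0$ and take $w=w'$, supported on $\{a,b\}$, with
$$
w(a)P(x_0|a)=w(b)\big(P(x_0|b)-tP(x_0|a)\big).
$$
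At a hard position with $x_n=x_0$, both posteriors are supported on $\{a,b\}$, and substitution gives
$$
p_n(b)-p_n(a)=p'_n(a)-p'_n(b)=\frac{t\,w(b)P(x_0|a)}{(wP)(x_0)}\ge\frac tC .
$$
Every decision therefore costs at least $t/C$ under one of them. The expected fraction of such positions is at least $s/C-o(1)$, which proves the second claim.

If the rows of $P$ are dependent, take a nonzero vector in its left kernel. Its entries sum to zero. Let $w$ and $w'$ be its normalized positive and negative parts, which have disjoint supports. At a hard position, a decision outside the support of $w$ costs at least $1/K$ under $p_n$. A decision inside it costs at least $1/K-Ct$ under $p'_n$. This proves the last claim. ∎

### 4.2. Necessity of the Positivity Assumption

Let the labels be independent fair bits, and let $z_n$ be further independent fair bits. The channels $x_n=(c_n,z_n)$ and $x_n=(z_n,c_n)$ produce the same speech distribution. Both have independent rows and zero Bayes error, and every position is recognized with certainty.

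The two coordinate sequences disagree at a fraction $1/2-o(1)$ of the positions under either relabeling. Every rule therefore has $\overline\Delta\ge1/4-o(1)$ for one of the channels. The role of positivity is to ensure that confidence comes from context.

### 4.3. Removing the Relabeling

Suppose that the label frequencies in $\mathbf c$ converge in probability to a known vector $\pi$ whose entries differ pairwise by at least $g>0$. The frame frequencies $f$ then converge to $\pi P$. After decoding, rename the labels by the ordering of the rows of $\hat Q$ that minimizes $\|f-\pi\hat Q\|$.

The ordering in (7) gives a value of at most $\delta+o(1)$. By (1), every other ordering gives at least $2\gamma g-\delta-o(1)$. The correct names are thus found whenever $\delta\le\gamma g/2$, apart from an event of vanishing probability. Theorem 1 then holds without relabeling, with an additional $o(1)$ and with $C$ and $\omega_0$ depending also on $g$.

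## 5. Conclusion

For positive, linearly independent emissions, the worst-case cost of recognizing one utterance without supervision is of order $\omega E_*$, uniformly over all languages. With unlimited speech and separated label frequencies, the cost is zero below an explicit confidence threshold. Neither result needs a rank condition on the language.

The analysis keeps the memoryless acoustic model and the Hamming error of [1]. It concerns global minimizers and makes no claim about gradient-based training. The constants and the rate of the remainder have not been optimized.
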